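# A SHORT CONVERGENCE PROOF FOR DOUBLE PROJECTION ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Dang, Sun and Zhang for their two double projection algorithms. For a consistent split feasibility problem in Euclidean spaces, defined by finite convex functions, every infinite sequence generated by either algorithm converges to a solution. The proof reduces the line search to the requirement that one number lie in an interval. It also avoids an unjustified step in the original proof. An example shows that the line search can fail, and our argument covers a safeguard under which every iteration is defined.

## 1. Introduction

Given nonempty closed convex sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [4] asks for a point $x$ with
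$$x\in C,\qquad Ax\in Q. \tag{1}$$
Write $P_D$ for the projection onto a closed convex set $D$. The CQ algorithm of Byrne [2] solves (1) by iterating $P_C(I-\gamma A^T(I-P_Q)A)$ with $0<\gamma<2/\|A\|^2$. For sublevel sets, Yang [13] replaced $C$ and $Q$ by halfspaces, in the manner of Fukushima [6]. Qu and Xiu [10] added an Armijo-type search, so that $\|A\|$ need not be known; see also [7].

A second line of work, developed for variational inequalities by Iusem and Svaiter [8] and by Solodov and Svaiter [12], uses the search to find a hyperplane between the iterate and the solution set. Dang, Sun and Zhang [5] proposed two algorithms of this kind for the SFP. Their main result [5, Theorem 3.4] and its companion [5, Theorem 4.1] assert that the generated sequences converge to a solution whenever one exists.

The only earlier proof of these theorems that we know is the one in [5], which follows the pattern of [10]. It uses monotonicity, Lipschitz continuity and co-coercivity of the operators involved. After three lemmas on the search, it shows that the trial points approach the iterates, compares projection residuals at different stepsizes, and deduces feasibility from the vanishing of a residual.

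This paper proves both theorems without those ingredients, under the same hypotheses and for the same parameters. The proof has three features.

1. One lemma turns the search into a scalar condition $0\le s\le r/\lambda$. Apart from it, we need only the two elementary facts proved in Section 2.
2. The same argument applies to both algorithms.
3. We never assume that the iterate $x^k$ lies in the current halfspace $C_k$. Inequality (6) of [5] uses this assumption, which holds only when $x^k\in C$. In fact the search can fail, contrary to [5, Lemma 3.1]. Our proof covers every infinite sequence generated by the original algorithms, and also a safeguarded version that never breaks down.

The first and last steps of our proof are standard. Remark 2 gives the sources of these and of the other borrowed ideas.

## 2. Preliminaries

Throughout, $\Gamma=\{z\in C\mid Az\in Q\}$ is assumed to be nonempty, $\|A\|$ is the spectral norm, and $s_+=\max\{s,0\}$. The following two facts are classical.

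**Lemma 2.1.** *Let $D\subset\mathbb R^N$ be nonempty, closed and convex. For $u\in\mathbb R^N$ and $w\in D$,*
$$\|P_D(u)-w\|^2+\|P_D(u)-u\|^2\le\|u-w\|^2 .$$

*Proof.* Put $p=P_D(u)$. On $[0,1]$, the function $\theta\mapsto\|u-p-\theta(w-p)\|^2$ is smallest at $0$, so $\langle u-p,w-p\rangle\le0$. Now expand $\|(u-p)-(w-p)\|^2$. □

Recall that $\xi\in\partial f(x)$ means that $f(y)\ge f(x)+\langle\xi,y-x\rangle$ for all $y$. Recall also that every convex function $f:\mathbb R^n\to\mathbb R$ is continuous [11, Corollary 10.1.1].

**Lemma 2.2.** *The subgradients of a convex function $f:\mathbb R^n\to\mathbb R$ are bounded on bounded sets.*

*Proof.* If $0\ne\xi\in\partial f(x)$, then $\|\xi\|\le f(x+\xi/\|\xi\|)-f(x)$. By continuity, $f$ is bounded on bounded sets. □

## 3. The double projection algorithm and its convergence

We work in the setting of [5]. Thus
$$C=\{x\mid c(x)\le0\},\qquad Q=\{y\mid q(y)\le0\},$$
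where $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$ are convex. At the iterate $x^k$, take any $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$, and put
$$C_k=\{x\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{y\mid q(Ax^k)+\langle\eta^k,y-Ax^k\rangle\le0\}.$$
Then $C\subset C_k$ and $Q\subset Q_k$. Define
$$F_k(x)=A^T(I-P_{Q_k})Ax,\qquad y^k(\beta)=P_{C_k}\big(x^k-\beta F_k(x^k)\big).$$

**Algorithm 3.1** (Dang, Sun and Zhang [5]).

*Step 0.* Fix $\gamma>0$, $l\in(0,1)$, $\lambda>1$, numbers $t_k\in[t_{\min},t_{\max}]\subset(0,2)$, and a point $x^0$. (In [5], $x^0\in C$; we allow any $x^0\in\mathbb R^N$.) Repeat the following steps for $k=0,1,\dots$

*Step 1.* Let $m_k$ be the first integer $m\ge0$ for which $y=y^k(\gamma l^m)$ passes the test
$$\langle F_k(x^k),x^k-y\rangle\ge\lambda\langle F_k(x^k)-F_k(y),x^k-y\rangle. \tag{2}$$
Put $\beta_k=\gamma l^{m_k}$ and $y^k=y^k(\beta_k)$.

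*Step 2.* Put
$$d^k=\frac{\langle F_k(y^k),x^k-y^k\rangle}{\|F_k(y^k)\|^2}F_k(y^k),\qquad x^{k+1}=P_{C_k}(x^k-t_kd^k). \tag{3}$$

We call such an iteration *regular*. It is undefined if no $m$ passes the test or if $F_k(y^k)=0$. We therefore permit, but do not require, the following addition.

**Safeguard.** If none of $m=0,\dots,k$ passes (2), or if $F_k(y^k)=0$, one may take the *null step* $d^k=0$, $x^{k+1}=P_{C_k}(x^k)$.

If the null step is taken whenever it is permitted, every iteration is defined and requires finitely many trials. The sequences of [5] are those without null steps.

Since $Q_k$ is given by one linear inequality, all values of $F_k$ lie on one ray. To use this, put
$$r_k=\frac{q(Ax^k)}{\|\eta^k\|},\qquad a^k=\frac{A^T\eta^k}{\|\eta^k\|}.$$
If $\eta^k=0$, then $Q_k\ne\emptyset$ forces $q(Ax^k)\le0$ and $Q_k=\mathbb R^M$, and we put $r_k=0$, $a^k=0$. In either case $\|a^k\|\le\|A\|$. The formula for the projection onto a halfspace gives
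$$F_k(y)=\big(r_k-\langle a^k,x^k-y\rangle\big)_+\,a^k, \tag{4}$$
and the inclusion $Q\subset Q_k$ gives
$$\langle a^k,x^k-z\rangle\ge r_k\qquad(z\in\Gamma). \tag{5}$$

**Lemma 3.1.** *Let $y\in\mathbb R^N$ and $s=\langle a^k,x^k-y\rangle$.*

*(a) If $r_k>0$, then (2) holds if and only if $0\le s\le r_k/\lambda$. When it holds, $F_k(y)$ is a positive multiple of $a^k\neq0$.*

*(b) If $r_k\le0$ and (2) holds, then $F_k(y)=0$.*

*Proof.* (a) By (4), the test reads $r_ks\ge\lambda\min\{r_k,s\}\,s$. This is false for $s>r_k$, because $\lambda>1$. For $s\le r_k$ it says $s(r_k-\lambda s)\ge0$, that is, $0\le s\le r_k/\lambda$. In that case $r_k-s>0$ in (4), and $a^k\ne0$ by (5).

(b) Here the test reads $(r_k-s)_+\,s\ge0$, which excludes $s<r_k$. Hence $F_k(y)=0$ by (4). □

**Theorem 3.2.** *If $\Gamma\ne\emptyset$, then every infinite sequence $\{x^k\}$ generated by Algorithm 3.1, with or without the safeguard, converges to a point of $\Gamma$.*

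*Proof.* Let $z\in\Gamma$ be arbitrary, and write
$$s_k(\beta)=\langle a^k,x^k-y^k(\beta)\rangle,\qquad \delta_k=\|x^{k+1}-x^k\|.$$

*Step 1. The distance $\|x^k-z\|$ is nonincreasing, $d^k\to0$ and $\delta_k\to0$.*

At a regular iteration, Lemma 3.1 gives
$$d^k=s_k(\beta_k)\,\frac{a^k}{\|a^k\|^2},\qquad 0\le s_k(\beta_k)\le r_k. \tag{6}$$
By (5), it follows that $\langle d^k,x^k-z\rangle\ge\|d^k\|^2$. This inequality is trivial at a null step. Applying Lemma 2.1 with $u=x^k-t_kd^k$ and $w=z$, we obtain
$$\|x^{k+1}-z\|^2+\|x^{k+1}-x^k+t_kd^k\|^2\le\|x^k-z\|^2-t_k(2-t_k)\|d^k\|^2. \tag{7}$$
Thus $\|x^k-z\|$ is nonincreasing, and so it converges. Since $t_k(2-t_k)\ge t_{\min}(2-t_{\max})>0$, (7) then gives $d^k\to0$ and $\delta_k\to0$.

*Step 2. We have $\liminf_k r_k\le0$.*

Suppose instead that $r_k\ge\varepsilon>0$ for all large $k$. Fix $\beta>0$. For large $k$, the point $y=y^k(\beta)$ is the projection of $u=x^k-\beta r_ka^k$ onto $C_k$. We bound $s_k(\beta)$ from both sides.

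Since $x^{k+1}\in C_k$, Lemma 2.1 gives $\|y-x^{k+1}\|\le\|u-x^{k+1}\|\le\beta r_k\|A\|+\delta_k$. Hence
$$s_k(\beta)\le\|A\|\,\|x^k-y\|\le\beta\|A\|^2r_k+2\|A\|\delta_k. \tag{8}$$

For any $w\in C_k$, expanding $\|y-u\|^2\le\|w-u\|^2$ and dropping the term $\|y-x^k\|^2$ gives
$$s_k(\beta)\ge\langle a^k,x^k-w\rangle-\frac{\|x^k-w\|^2}{2\beta r_k}.$$
Take $w=(1-\theta)x^{k+1}+\theta z\in C_k$ with a fixed $\theta\in(0,1)$. Then $x^k-w$ differs from $\theta(x^k-z)$ by at most $\delta_k$ in norm. By (5) and Step 1,
$$\liminf_{k\to\infty}s_k(\beta)\ge\theta\varepsilon-\frac{\theta^2\|x^0-z\|^2}{2\beta\varepsilon}>0, \tag{9}$$
where the last inequality holds once $\theta$ is chosen small enough.

Now fix $m$ with $\gamma l^m\|A\|^2<1/\lambda$. By (8) and (9), $0\le s_k(\gamma l^m)\le r_k/\lambda$ for all large $k\ge m$. By Lemma 3.1(a), these iterations are regular and have $m_k\le m$. Hence, by (6),
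$$\min_{0\le j\le m}s_k(\gamma l^j)\le s_k(\beta_k)=\langle a^k,d^k\rangle\to0 .$$
This contradicts (9), applied to the finitely many values $\beta=\gamma,\gamma l,\dots,\gamma l^m$.

*Step 3. The sequence converges to a solution.*

By Steps 1 and 2, there is a subsequence along which $(r_k)_+\to0$ and $x^k$ tends to some $\bar x$. From $x^{k+1}\in C_k$ and the definition of $r_k$,
$$c(x^k)\le\|\xi^k\|\,\delta_k,\qquad q(Ax^k)\le\|\eta^k\|\,(r_k)_+ .$$
The subgradients are bounded by Lemma 2.2. Passing to the limit along the subsequence gives $c(\bar x)\le0$ and $q(A\bar x)\le0$, so $\bar x\in\Gamma$. By Step 1 with $z=\bar x$, the distance $\|x^k-\bar x\|$ is nonincreasing. It tends to $0$ along a subsequence, and therefore $x^k\to\bar x$. □

**Remark 1.** In Step 2, the next iterate serves as a point of $C_k$ close to $x^k$. This replaces the identity $P_{C_k}(x^k)=x^k$ used in [5]. The search is examined only under the supposition $r_k\ge\varepsilon$, so no general statement about its termination or about the size of $\beta_k$ is needed.

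**Remark 2.** Step 1 is the usual Fejér estimate for relaxed projections [1]; compare [5, (19)]. Step 3 is the usual closing argument for halfspace relaxations [5, 6, 10, 13]. Up to scaling, (4) is the halfspace formula recorded by Cegielski, Gibali, Reich and Zalas [3, Lemma 2.14]. Comparing a projected gradient step with a point on a segment towards a solution is a familiar device from complexity analysis; see Nesterov [9]. What we add is the scalar form of the test in Lemma 3.1 and its use in Step 2.

## 4. The modified algorithm and its convergence

The second method of [5] makes its last projection onto a smaller set.

**Algorithm 4.1** (Dang, Sun and Zhang [5]). Proceed as in Algorithm 3.1, but at a regular iteration put
$$H_k=\{x\mid\langle F_k(y^k),x-y^k\rangle\le0\},\qquad x^{k+1}=P_{C_k\cap H_k}(x^k-t_kd^k).$$
Our optional safeguard is unchanged.

**Theorem 4.1.** *If $\Gamma\ne\emptyset$, then every infinite sequence generated by Algorithm 4.1, with or without the safeguard, converges to a point of $\Gamma$.*

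*Proof.* At a regular iteration, $F_k(y^k)$ is a positive multiple of $a^k$. For $z\in\Gamma$, (5) and (6) give
$$\langle a^k,z-y^k\rangle\le s_k(\beta_k)-r_k\le0.$$
Hence $\Gamma\subset C_k\cap H_k\subset C_k$. The proof of Theorem 3.2 uses only two properties of the closed convex set onto which (3) projects: it contains $\Gamma$ (Step 1), and it is contained in $C_k$ (Steps 2 and 3). That proof therefore applies unchanged. □

## 5. A numerical example

The following exact computation shows that, without a safeguard, the algorithms need not produce an infinite sequence. It is not used in the proofs above.

**Example 5.1.** Let $N=M=2$, $A=I$, $c(x)=\|x\|^2-1$ and $q(y)=y_1+1$. Then $\Gamma=\{(-1,0)\}$ and $a^k=(1,0)$. Take
$$x^0=(0,1)\in C,\qquad \gamma=\tfrac34,\qquad\lambda=\tfrac54,\qquad t_0=1,$$
and any $l\in(0,1)$.

At $k=0$ we have $r_0=1$, $C_0=\{x\mid x_2\le1\}$ and $y^0(\gamma)=(-\tfrac34,1)$. The first trial is accepted, since $s_0(\gamma)=\tfrac34\le\tfrac45=r_0/\lambda$. Both algorithms give $x^1=(-\tfrac34,1)\notin C$.

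At $k=1$ we have $r_1=\tfrac14$ and
$$C_1=\{x\mid\tfrac9{40}+\langle n,x-x^1\rangle\le0\},\qquad n=(-\tfrac35,\tfrac45).$$
Therefore
$$y^1(\beta)=x^1-\frac\beta4(1,0)-\Big(\frac9{40}+\frac{3\beta}{20}\Big)n,\qquad s_1(\beta)=\frac{32\beta-27}{200}.$$
Thus $s_1(\beta)<0$ for every $\beta\in(0,\gamma]$, and by Lemma 3.1(a) no trial passes (2). This disproves [5, Lemma 3.1]. With the safeguard, both algorithms continue and converge to $(-1,0)$ by Theorems 3.2 and 4.1.

## 6. Concluding remarks

The search in the double projection algorithms depends on the trial point only through the number $s_k(\beta)$. The Fejér estimate drives its accepted value to zero, while (8) and (9) show that this is impossible if $r_k$ stays above a positive constant. This proves the convergence theorems of [5] for the full range of parameters, with no smoothness, constraint qualification or boundedness assumption on $C$ and $Q$. The auxiliary claim in [5] that the search always terminates is false, but the null step makes both methods well defined and requires no separate analysis.
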